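# Unbiasedness of greedy importance sampling via a telescoping sum

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Schuurmans and Southey that greedy importance sampling is unbiased, in discrete domains and in Euclidean spaces of any dimension. The idea is to compute the effect of a single search step on an integral. Once this is known, the expected contributions of the successive points on a search path form a telescoping sum. The same calculation serves for the discrete and the continuous case. It replaces both the induction over predecessor trees and the construction of a joint measure in the original proof.

## 1 Introduction

Importance sampling estimates an expectation under a target distribution $P$ by reweighting draws from a proposal distribution $Q$. It performs poorly when $Q$ seldom visits the regions that dominate the expectation. *Greedy* importance sampling addresses this by running a local search from each draw and adding the whole search path to the sample. The search distorts the sampling distribution, because paths can merge and some points cannot be entered from anywhere. The weights must undo this distortion exactly.

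Schuurmans [Sch99] introduced the method, mainly for one-dimensional problems. Schuurmans and Southey [SS00] gave weights for multidimensional and continuous domains, and their main theorem is that the resulting estimator is unbiased. Their proof has three stages. They first reduce unbiasedness to the constraint that the auxiliary weights entering each point sum to one. They then verify this constraint by an induction over the tree of predecessors of the point. For continuous domains, they partition small cubes according to the shape of this tree, construct a joint measure on starting and destination points, identify its marginals and conditionals, and apply a generalized Fubini theorem. Southey, Schuurmans and Ghodsi [SSG02] later reformulated the estimator to remove its free parameters.[^1] Short proofs are known for related estimators built on the orbits of an *invertible* map [TJL+21], but there every point has exactly one predecessor and neither difficulty arises.

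In this paper we compute the expectation of the estimator of [SS00] directly, without any of the three stages. We use one elementary fact: if a function is evaluated after one search step and divided by the number of ways of arriving, its integral is unchanged, except that the points with no predecessor are lost. Dividing by multiplicities in this way is an old device. It appears in survey sampling [BS65], it corresponds to a uniform backward kernel in sequential Monte Carlo [DDJ06], and products of branching factors along a path are familiar from Knuth's estimator of tree size [Knu75]. Our contribution is the observation, which we have not seen elsewhere, that this one-step fact makes the whole estimator telescope. The estimator and the theorem are due to [SS00].

We begin with discrete domains. Section 2 fixes notation and Section 3 proves the one-step identity. Section 4 describes the greedy procedure and proves that it is unbiased. Section 5 then establishes the one-step identity in $\mathbb{R}^n$, which is all that the continuous case requires. The appendix is not used in the proof. It records two misprints in [SS00] and recovers the subsidiary claims of that paper.

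## 2 Importance sampling

Let $X$ be a finite or countable domain, and let $p$ and $q$ be the probability mass functions of $P$ and $Q$. We write $\int h$ for $\sum_{x\in X}h(x)$, so that our formulas can be reused in the continuous case, and call $h$ integrable if $\int|h|<\infty$.

Given a random variable $f$ with $\mathrm{E}_P|f|<\infty$, put $g=fp$. The quantity to be estimated is $\mathrm{E}_Pf=\int g$. If $H$ is an integrable function and $q>0$ wherever $H\neq0$, then

$$\mathrm{E}_Q\,\frac{H(x)}{q(x)}=\int H. \tag{1}$$

Ordinary importance sampling takes $H=g$, but any $H$ with $\int H=\int g$ gives an unbiased estimate.

## 3 A single search step

A deterministic search is described by a map $T:D\to X$. Here $D\subseteq X$ is the set of points from which the search moves, and $Tx$ is the point it moves to. Let

$$d(y)=\#\{x\in D:\ Tx=y\}$$

be the inward branching factor of $y$, which is finite as in [SS00]. Let $J$ be the indicator function of $\{d>0\}$. For a function $h$ on $X$ define

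$$(Kh)(x)=\begin{cases}h(Tx)/d(Tx)&\text{if }x\in D\\ 0&\text{otherwise.}\end{cases}$$

The denominator is at least 1, since $x$ is a predecessor of $Tx$.

We claim that *if $h$ is integrable, then so is $Kh$, and*

$$\int Kh=\int Jh. \tag{2}$$

By linearity it is enough to prove (2) for $h\ge0$. In the sum on the left, each $y$ with $d(y)>0$ occurs as $Tx$ exactly $d(y)$ times and contributes $h(y)/d(y)$ each time. No other $y$ occurs. This proves the claim.

## 4 Greedy importance sampling

In the greedy procedure, $T$ moves to the neighbor with the largest value of $|fp|$, ties are broken deterministically, and the search halts at local maxima. Fix an integer $m\ge1$. The *block* of a starting point $x$ is the path $x_0=x,\ x_1=Tx_0,\ x_2=Tx_1,\dots$, continued until the search halts or has made $m-1$ steps.

Fix a parameter $b>0$ and let $S_r=1+b+\cdots+b^{r-1}$, with $S_0=0$. The auxiliary weight of $x_k$ in the block of $x$ is[^2]

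$$\alpha_k(x)=\frac{b^k}{d(x_1)\cdots d(x_k)}\times\begin{cases}1/S_m&\text{if }d(x)>0\\ S_{m-k}/S_m&\text{if }d(x)=0,\end{cases} \tag{3}$$

where an empty product is 1. Figure 1 gives the full procedure.

> **Greedy importance sampling**
>
> - Sample starting points $x^{(1)},\dots,x^{(t)}$ independently from $Q$.
> - From each starting point $x$, run the search to obtain its block $x_0,x_1,\dots$
> - Give $x_k$ the weight $\alpha_k(x)\,p(x_k)/q(x)$.
> - Return $\hat f$, the weighted sum of $f$ over all $t$ blocks, divided by $t$.

Figure 1: The procedure of Schuurmans and Southey

The block of $x$ contributes $H(x)/q(x)$ to the weighted sum, where

$$H(x)=\sum_k\alpha_k(x)\,g(x_k)$$

and $k$ runs over the positions in the block. The theorem of [SS00] is that *for every $m\ge1$, every $b>0$ and every $f$ with $\mathrm{E}_P|f|<\infty$,*

$$\mathrm{E}\,\hat f=\mathrm{E}_Pf,$$

*provided that $q>0$ wherever $H\ne0$* (for example, if $q$ is positive everywhere).

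To prove this it suffices, by (1), to show that $H$ is integrable and $\int H=\int g$. For $0\le k\le m$ put

$$c_k=\frac{b^kS_{m-k}}{S_m}=\frac{b^k+\cdots+b^{m-1}}{S_m},$$

so that $c_0=1$, $c_m=0$ and $c_k-c_{k+1}=b^k/S_m$. The two cases of (3) then become the single formula

$$\alpha_k(x)=\frac{c_k-c_{k+1}J(x)}{d(x_1)\cdots d(x_k)}.$$

By the definition of $K$, the value $(K^kg)(x)$ is $g(x_k)/\big(d(x_1)\cdots d(x_k)\big)$ if the search from $x$ can make $k$ steps, and is 0 otherwise. Hence

$$H=\sum_{k=0}^{m-1}\big(c_k\,K^kg-c_{k+1}\,JK^kg\big). \tag{4}$$

Every term is integrable by Section 3, and

$$\begin{aligned}
\int H&=\sum_{k=0}^{m-1}\Big(c_k\int K^kg-c_{k+1}\int K^{k+1}g\Big)&&\text{by (2) with }h=K^kg\\
&=c_0\int g-c_m\int K^mg&&\text{since the sum telescopes}\\
&=\int g&&\text{since }c_0=1\text{ and }c_m=0.
\end{aligned}$$

This completes the proof in the discrete case.

The argument used no property of the search other than (2). In particular, $T$ may depend on $f$ and $P$ in any way, and it need not be greedy or free of loops.

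## 5 Continuous case

Now let $X=\mathbb{R}^n$. All functions are taken to be Borel, $p$ and $q$ are densities, and $\int$ denotes the Lebesgue integral. The continuous procedure of [SS00] is that of Figure 1, with the weights (3) and with steps drawn from $V=\{\pm\epsilon e_1,\dots,\pm\epsilon e_n\}$ for a fixed $\epsilon>0$. Thus $D$ is the disjoint union of the $2n$ sets

$$D_v=\{x\in D:\ Tx=x+v\},\qquad v\in V,$$

which we assume to be Borel.[^3]

We claim that *the theorem of Section 4 holds in this setting as stated*. Equation (1) is still valid, so only (2) has to be checked. A point $y$ has $y-v$ as a predecessor exactly when $y\in D_v+v$, and therefore

$$d=\sum_{v\in V}\mathbf 1_{D_v+v}.$$

In particular $d$, $J$ and $Kh$ are Borel. For $h\ge0$,

$$\begin{aligned}
\int Kh&=\sum_{v\in V}\int_{D_v}\frac{h(x+v)}{d(x+v)}\,dx\\
&=\sum_{v\in V}\int_{D_v+v}\frac{h(y)}{d(y)}\,dy&&\text{substituting }y=x+v\\
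&=\int Jh&&\text{since }y\text{ lies in exactly }d(y)\text{ of the sets }D_v+v.
\end{aligned}$$

Linearity extends this to all integrable $h$. So (2) holds, and the proof in Section 4 applies word for word.

## 6 Conclusions

The unbiasedness of greedy importance sampling follows from a one-step identity and a telescoping sum. The domain enters only through that identity, which is a count in the discrete case and a translation in the continuous case.

The proof also shows what the search adds to ordinary importance sampling. Regrouping (4) gives

$$H=g+\sum_{k=1}^{m-1}c_k\,\big(K^kg-JK^{k-1}g\big),$$

and each bracket has integral zero by (2). For positive $q$, the greedy estimator is therefore the ordinary estimator plus $m-1$ control variates, and it stays unbiased for any fixed real coefficients $c_1,\dots,c_{m-1}$. We have not studied how much variance could be removed by tuning them.

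## A Appendix

**The statement in [SS00].** Equation (2) of [SS00] prints the subscript $m-k+2$ where our (3) has $m-k$. This is a misprint. On a one-point domain the printed weight is $S_{m+2}/S_m\ne1$, so the estimate would be biased. The intended value is determined by the invariant (3) of that paper. A point $k$ steps from the root is at level $m-k$, and if it has no predecessor then its subtree is the point alone, so the invariant prescribes exactly our weight. Also, Figure 7 of [SS00] evaluates the proposal at the visited point. We evaluate it at the starting point, as do Figure 5 and all the derivations in that paper.

The support condition is used tacitly in [SS00] when $q(x)$ is cancelled. It cannot be replaced by the usual requirement that $q>0$ wherever $g\neq0$. For example, let $X=\{0,1\}$ with the single step $0\to1$, let $P$ and $Q$ both be the point mass at 1, and take $f\equiv1$, $m=2$, $b=1$. Then $\hat f=1/2$ with probability one, while $\mathrm{E}_Pf=1$.

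**Incoming weights.** For a fixed $T$, we proved $\int H=\int g$ for every integrable $g$. In a discrete domain, taking $g$ to be the indicator of a point $y$ gives

$$\sum_{(x,k):\ x_k=y}\alpha_k(x)=1.$$

This is the constraint that [SS00] proves by induction. In $\mathbb{R}^n$, apply the discrete result to the grid $y+\epsilon\mathbb{Z}^n$, which is closed under taking successors and predecessors.

**Indirect estimates.** When $p$ is known only up to a constant factor, the weighted sum of $f$ is divided by the sum of the weights, and the constant cancels. Keep the same $T$, and assume the support condition for both $g=fp$ and $g=p$. The two sums, each divided by $t$, are averages of independent, identically distributed integrable variables with means $\mathrm{E}_Pf$ and 1. By the strong law of large numbers, their ratio converges almost surely to $\mathrm{E}_Pf$.

**Other weights.** It is also shown in [SS00] that (3) may be replaced by any weights $\alpha(x,y)\ge0$ that vanish unless $y$ is in the block of $x$ and satisfy $\sum_x\alpha(x,y)=1$ for every $y$. Now $H(x)=\sum_y\alpha(x,y)g(y)$, and again it suffices to prove $\int H=\int g$ for $g\ge0$. In a discrete domain, with arbitrary blocks, this is their exchange of sums

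$$\sum_x\sum_y\alpha(x,y)g(y)=\sum_yg(y)\sum_x\alpha(x,y)=\sum_y g(y).$$

For the grid search in $\mathbb{R}^n$, with $\alpha$ Borel, let $v$ range over the countable set $\epsilon\mathbb{Z}^n$. Integrating nonnegative series term by term gives

$$\int H=\sum_v\int\alpha(x,x+v)\,g(x+v)\,dx=\sum_v\int\alpha(y-v,y)\,g(y)\,dy=\int g.$$

This is the standard mass-transport calculation for a group of translations; compare [BLPS99].

[^1]: As we recall it, [SSG02] prescribes a total weight for each level of the predecessor tree, splits it evenly among branches, and again checks the incoming-weight constraint by induction. The freedom to choose the level totals, which reappears in Section 6, should be credited to that paper. None of our proofs depends on this description.

[^2]: The subscript $m-k$ corrects a misprint in [SS00], and the support condition in the theorem is implicit there. The appendix shows that both are needed.

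[^3]: Measurability is assumed in [SS00] as well. It is automatic if the search moves only on strict improvement and breaks ties by a fixed ordering of $V$, since each $D_v$ is then defined by finitely many inequalities between Borel functions.
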